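# A Short Proof of Weak Convergence of Blockwise Bootstrapped Empirical Processes for Stationary α-Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

Zhu and Lahiri (2002) proved that the blockwise bootstrapped empirical process of a real-valued stationary random field, with a continuous marginal distribution and polynomially decaying $\alpha$-mixing coefficients, almost surely converges weakly to a Gaussian process. We give a short proof. Symmetrization bounds the conditional modulus of continuity by a single average over blocks, so that one strong law yields both tightness and finite dimensional convergence. We keep their sampling scheme, their growth condition on the side $\lambda_n$ of the region, and their full range of block sides $\lambda_l\to\infty$, $\lambda_l=O(\lambda_n^\beta)$, $0<\beta<1$, and we require a weaker mixing rate. The limiting covariance is taken to be the limit of its lattice sums. This convergence is implicit in the original statement, necessary for it, and automatic for measurable fields. The same moment bound gives their functional central limit theorem for the empirical process itself.

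*Keywords and phrases:* Block bootstrap, functional central limit theorem, infill asymptotics, Lévy's inequality, symmetrization, $\alpha$-mixing random field.

## 1 Introduction

Suppose that a stationary random field (r.f.) $\{Z(s):s\in\mathbb R^d\}$ with marginal distribution function $G$ is observed on a set $\mathcal S_n$ of $N_n$ grid points in a region of linear size $\lambda_n$. The empirical distribution function and the empirical process are

$$F_n(z)\equiv N_n^{-1}\sum_{s\in\mathcal S_n}\mathbf 1\{Z(s)\le z\},\qquad \xi_n(z)\equiv\lambda_n^{d/2}[F_n(z)-G(z)].\tag{1.1}$$

The limit law of $\xi_n$ depends on all the bivariate distributions of the field, so it is natural to estimate it by resampling.

For time series, the block bootstrap is due to Künsch (1989) and Liu and Singh (1992). Its validity for empirical processes was studied by Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994), Radulović (1996) and Peligrad (1998). For r.f.s, Zhu and Lahiri (2002, Theorem 3.2) obtained almost-sure validity when the region grows and the grid becomes finer. See also Zhu and Lahiri (2007); our comparisons refer to the 2002 report. Their proof, which extends Bühlmann's, takes ten lemmas. It controls the conditional second and fourth moments of increments simultaneously over a partition with about $\lambda_n^{d/2}$ cells, through nested applications of a Rosenthal inequality for mixing fields. We know of no essentially different proof of their theorem.

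In this article, we use the conditional independence of the resampled blocks first, and the mixing condition afterwards. For every realization of the field, the bootstrapped process $\xi_n^*$ satisfies

$$E_*\sup_{|G(y)-G(z)|\le 2^{-m}}|\xi_n^*(y)-\xi_n^*(z)|\le C2^{-\gamma m}A_n^{1/2}+o(1),\tag{1.2}$$

once the marginal has been made uniform. Here $\gamma>0$, and $A_n$ is the average over all blocks of one real-valued statistic. Tightness thus reduces to the boundedness of $A_n$. This follows from the same strong law that gives the conditional covariances and the Lindeberg condition.

No almost-sure estimate uniform over cells is needed, and none specific to boundary blocks or to a range of $\beta$. The only result on mixing that we quote is the covariance inequality.

Section 2 fixes the setting. Section 3 states the theorems and identifies the sources of the ideas used. Section 4 contains the proofs. We do not treat the multivariate extension given by Zhu and Lahiri.

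## 2 Framework and Assumptions

The setting is that of Zhu and Lahiri (2002). Distances in $\mathbb R^d$ refer to the maximum norm $\|\cdot\|$, and cubes have sides parallel to the axes. We write $|S|$ for the cardinality of a finite set or the volume of a region.

### 2.1 Random Field

**(A.1)** The real-valued r.f. $Z(\cdot)$ is strictly stationary, and $G$ is continuous.

For $S_1,S_2\subset\mathbb R^d$, let $\alpha_1(S_1,S_2)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events $A_i$ generated by $\{Z(s):s\in S_i\}$. Fix a positive integer $p$. Let $\alpha(k;b)$ be the supremum of $\alpha_1(S_1,S_2)$ over sets at distance at least $k$, each a disjoint union of at most $p$ cubes of total volume at most $b$.

**(A.2)** For some $C,\tau,\theta>0$, we have $\alpha(k;b)\le Ck^{-\tau}b^\theta$ for all $k,b\ge1$.

Using another norm, or exactly $p$ cubes, changes only the constant. We also put

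$$\sigma(z_1,z_2;s)\equiv P(Z(0)\le z_1,\ Z(s)\le z_2)-G(z_1)G(z_2).$$

### 2.2 Asymptotic Framework

Let $R_0\subset(-1/2,1/2]^d$ be an open connected set containing the origin, and fix $c\in(0,1)^d$. The sampling region is $R_n\equiv\lambda_nR_0$, and the sites are $\mathcal S_n\equiv R_n\cap h_n(c+\mathbb Z^d)$.

**(A.3)** As $a\to0$, the number of cubes of the lattice $a\mathbb Z^d$ meeting both $R_0$ and its complement is $O(a^{1-d})$.

**(A.4)** $\lambda_n\to\infty$, and either $h_n\to0$ or $h_n\equiv1$.

The limiting covariance is specified by the following condition.

**(C)** For all $z_1,z_2$, the sums $\Gamma_n(z_1,z_2)\equiv h_n^d\sum_{s\in h_n\mathbb Z^d}\sigma(z_1,z_2;s)$ converge to a limit $\Gamma(z_1,z_2)$.

For $h_n\equiv1$ the sequence is constant. For $h_n\to0$, Zhu and Lahiri write the limit as

$$\Gamma(z_1,z_2)=\int_{\mathbb R^d}\sigma(z_1,z_2;s)\,ds.\tag{2.1}$$

Remark 3.1 shows that making (C) explicit loses no generality.

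### 2.3 Blockwise Bootstrap

Write $\ell\equiv\lambda_l$ for the block side, which depends on $n$.

**(A.5)** $\ell\to\infty$, $\ell=O(\lambda_n^\beta)$ for some $\beta\in(0,1)$, and $\sum_n\lambda_n^{-\zeta d}<\infty$ for every $\zeta>1$.

Let $\mathcal K_n$ be the set of $k\in\mathbb Z^d$ for which the cube $\ell(k+[0,1)^d)$ meets $R_n$, and put $K\equiv|\mathcal K_n|$. Let $B_k$ be the set of sites in that cube, and let $B_k^0\equiv B_k-\ell k\subset[0,\ell)^d$. The admissible shifts are

$$\mathcal T_n\equiv\{t\in\mathbb Z^d:h_nt+[0,\ell)^d\subset R_n\}.$$

Draw $t_k$, $k\in\mathcal K_n$, uniformly from $\mathcal T_n$, independently of each other and of the field. Set $B_k^*\equiv h_nt_k+B_k^0$ and

$$F_n^*(z)\equiv N_n^{-1}\sum_{k\in\mathcal K_n}\sum_{s\in B_k^*}\mathbf 1\{Z(s)\le z\},\qquad \xi_n^*(z)\equiv\lambda_n^{d/2}[F_n^*(z)-E_*F_n^*(z)],$$

where $E_*$ is expectation given the field. The resampled sites belong to $\mathcal S_n$ when $\ell/h_n$ is an integer, but the proof does not need this.

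By (A.3), all but $o(K)$ of the $K$ cubes lie inside $R_n$. Moreover,

$$h_n^dN_n\sim|R_0|\lambda_n^d,\qquad K\sim|R_0|(\lambda_n/\ell)^d,\qquad \liminf_n\ (h_n/\lambda_n)^d|\mathcal T_n|>0.\tag{2.2}$$

The first two relations follow from (A.3). The third holds because $R_0$ contains a cube and $\ell/\lambda_n\to0$.

## 3 Main Results

Weak convergence refers to $D[-\infty,\infty]$ with the Skorohod $J_1$-topology. Let $\mathcal W$ be a centered Gaussian process with covariance function $|R_0|^{-1}\Gamma$ and $\mathcal W(\pm\infty)=0$.

### 3.1 Weak Convergence of Empirical Processes

**Theorem 3.1** *Assume (A.1)–(A.4) and (C), with $p\ge3$, $\tau>2d$ and $\theta<\tau/d$. Then $\mathcal W$ has a version with continuous paths, and $\xi_n$ converges weakly to it.*

This is Theorem 3.1 of Zhu and Lahiri (2002), with the same conditions on $\tau$ and $\theta$. We include it so that the consistency of the bootstrap is proved here in full. The proof of Theorem 3.2 does not use it. For sequences, Rio (2000, Theorem 7.2) needs only a mixing exponent greater than one. Dedecker et al. (2026) treat general function classes for geometrically mixing sequences.

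**Remark 3.1** Under the hypotheses of either theorem, $|\sigma(z_1,z_2;s)|\le C(1+\|s\|)^{-\tau}$ with $\tau>d$; see (4.1). Also, $\sigma$ is Lipschitz in $(G(z_1),G(z_2))$, uniformly in $s$. Hence the $\Gamma_n$ are uniformly bounded and equicontinuous, and $\Gamma$ is continuous. Now let $h_n\to0$.

(i) *Every jointly measurable field satisfies (C) with the limit (2.1).* Put $Y(s)=\mathbf 1\{Z(s)\le z_2\}$. Stationarity and the continuity of translations in $L^1$ give

$$E|Y(x)-Y(0)|=E\int_{[0,1]^d}|Y(s+x)-Y(s)|\,ds\to0\qquad(x\to0).$$

Thus $\sigma$ is continuous in $s$, and its Riemann sums converge.

(ii) *Condition (C) is necessary.* By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which (C) holds with some limit. Our theorems apply along that subsequence. So if the conclusion of either theorem holds with the covariance given by (2.1), then $\Gamma_n$ converges to (2.1).

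(iii) *For nonmeasurable fields, (2.1) can fail.* The centered Gaussian process on $\mathbb R$ with covariance $(1-|s|)_+\mathbf 1\{s\in\mathbb Q\}$ satisfies (A.1) and (A.2). The integral in (2.1) is zero, but $\Gamma_n(0,0)$ has a positive limit if the $h_n$ are rational.

### 3.2 Weak Convergence of Bootstrapped Empirical Processes

**Theorem 3.2** *Assume (A.1)–(A.5) and (C). Suppose that, for some integer $r>1/(1-\beta)$,*

$$p\ge6r,\qquad \tau>3rd,\qquad \theta\le\tau/d.$$

*Then $\mathcal W$ has a version with continuous paths and, with probability one, the conditional law of $\xi_n^*$ converges weakly to the law of $\mathcal W$.*

Zhu and Lahiri take $p=6r_0$, where $r_0$ is the least integer with $r_0\ge3$ and $r_0(1-\beta)\ge3/2$. Their conditions include $\theta<\tau/d$ and

$$\tau>d\max\{77,\ (2r_0-1)(r_0+1)\}.$$

Since $(2r_0-1)(r_0+1)>3r_0$, their theorem follows on taking $r=r_0$. For $\beta=1/2$ and $\beta=3/5$, they require $\tau>77d$ and $\tau>118.53d$, respectively. Here $\tau>9d$ suffices in both cases.

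For sequences of length $n$, the almost-sure results of Bühlmann (1994) and Naik-Nimbalkar and Rajarshi (1994) require block lengths of at most $O(n^{1/2-\epsilon})$. Peligrad (1998) allows a much slower mixing rate for a restricted class of block lengths, and her result is not contained in Theorem 3.2. Radulović (1996) treats VC classes under absolute regularity.

The devices in our proof have earlier sources.

- Zhu and Lahiri (2002, display (4.13)) obtain the moment estimate in Lemma 4.4 for one particular functional, with the same exponents.
- Bounding moments by sorting tuples according to their gaps is classical (cf. Doukhan, 1994, Section 1.4).
- Summing covariances over the cells of a partition by means of random signs is an idea from Rio (2000).
- Conditional symmetrization of a bootstrapped process goes back to Giné and Zinn (1990).
- Lemma 4.6 combines the type 2 inequality for $q$-norms (cf. Ledoux and Talagrand, 1991) with the ordering argument used for weighted empirical processes (cf. Marcus and Zinn, 1984).
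- The dyadic chaining is Kolmogorov's, and Section 4.2 uses Bernstein's blocking.

Our contribution is to combine these into (1.2). The chaining then stops at a scale set by the block side alone, however slowly that side grows.

## 4 Proofs

We drop the index $n$ from $\lambda_n$ and $h_n$, and take $n$ so large that $h\le1$ and $\lambda,\ell\ge1$. Constants $C$ do not depend on $n$, on the block, or on the dyadic level.

The variables $G(Z(s))$ are uniform on $(0,1)$ and inherit the assumptions. Almost surely, $\mathbf 1\{Z(s)\le z\}=\mathbf 1\{G(Z(s))\le G(z)\}$ for all $z$ and for all of the countably many sites involved. The map $f\mapsto f\circ G$ from $D[0,1]$ to $D[-\infty,\infty]$ is continuous at every continuous $f$. We may therefore assume that $Z(s)$ is uniform on $(0,1)$, and work in $D[0,1]$.

### 4.1 Preliminaries

#### Standard Facts

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs, independent of everything else, and let $E_\varepsilon$ be expectation over them. Put $w(f,\delta)\equiv\sup_{|u-v|\le\delta}|f(u)-f(v)|$. We use four textbook facts.

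**(F1)** *Covariance inequality* (Doukhan, 1994, Section 1.2.2). If $Y_i$ is determined by the field on $S_i$, and $a,b\in(1,\infty]$ satisfy $1/a+1/b<1$, then

$$|\mathrm{Cov}(Y_1,Y_2)|\le8\,\alpha_1(S_1,S_2)^{1-1/a-1/b}\|Y_1\|_a\|Y_2\|_b.$$

**(F2)** *Symmetrization, Lévy's and Khintchine's inequalities* (Ledoux and Talagrand, 1991, Chapters 2, 4 and 6). For independent, finitely valued random vectors $f_k$ and any seminorm, $E\|\sum(f_k-Ef_k)\|\le2E\|\sum\varepsilon_kf_k\|$. For real $x_k$ and $q\ge2$,

$$E\max_i\Big|\sum_{k\le i}\varepsilon_kx_k\Big|^q\le2E\Big|\sum_k\varepsilon_kx_k\Big|^q\le C_q\Big(\sum_kx_k^2\Big)^{q/2}.$$

**(F3)** *Lindeberg–Feller theorem* (van der Vaart, 1998, Proposition 2.27). Let $Y_{nk}$ be row-wise independent, square integrable random vectors. If $\sum_k\mathrm{Cov}(Y_{nk})\to\Sigma$ and $\sum_kE\|Y_{nk}\|^2\mathbf 1\{\|Y_{nk}\|>\epsilon\}\to0$ for all $\epsilon>0$, then $\sum_k(Y_{nk}-EY_{nk})$ converges in law to $N(0,\Sigma)$.

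**(F4)** *Tightness criterion* (Billingsley, 1968, Theorem 15.5). If $Y_n(0)=0$ and $\lim_m\limsup_nEw(Y_n,2^{-m})=0$, then $(Y_n)$ is tight in $D[0,1]$ and every weak limit has continuous paths. Hence $Y_n$ converges weakly if its finite dimensional distributions at dyadic rationals converge.

We use (A.2) mainly in the following form. If $\theta\le\tau/d$, and each $S_i$ is a union of at most $p$ possibly overlapping cubes of side $L\ge1$, then

$$\alpha_1(S_1,S_2)\le C(1+D/L)^{-\tau},\qquad D\equiv\mathrm{dist}(S_1,S_2).\tag{4.1}$$

To see this, repeatedly replace two intersecting cubes by a cube that contains both and whose side is the sum of theirs. This covers $S_i$ by disjoint cubes of total volume at most $(pL)^d$, lying within distance $pL$ of $S_i$. Apply (A.2) if $D\ge4pL$, and use $\alpha_1\le1$ otherwise. Enclosing points in unit cubes shows that (4.1), with $L=1$, also holds for sets of at most $p$ points.

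For an interval $I=(a,b]$, write $f(I)\equiv f(b)-f(a)$. Let $\mathcal D_j$ be the partition of $(0,1]$ into $2^j$ equal intervals. Given an even $q\ge4$, define the seminorms

$$[f]_j\equiv\Big(\sum_{I\in\mathcal D_j}f(I)^q\Big)^{1/q},\qquad \langle f\rangle_j\equiv\max_{(a,b]\in\mathcal D_j}\ \sup_{a\le u\le b}|f(u)-f(a)|.$$

Put $u_j=2^{-j}\lfloor2^ju\rfloor$. Then $|f(u_j)-f(u_{j-1})|\le[f]_j$, and $|f(u_m)-f(v_m)|\le[f]_m$ whenever $|u-v|\le2^{-m}$. Hence, for $m\le J$,

$$w(f,2^{-m})\le2\sum_{j=m}^J[f]_j+2\langle f\rangle_J.\tag{4.2}$$

#### Lemmas for Moments

For a tuple $\mathbf s=(s_1,\dots,s_q)$ of points, let $\rho(\mathbf s)\equiv\max_i\min_{j\ne i}\|s_i-s_j\|$. This is the distance from the most isolated point to the others.

**Lemma 4.1** *Let $q\ge2$ be even, $a>dq/2$ and $0<h\le1$. For every finite subset $B$ of a translate of $h\mathbb Z^d$,*

$$h^{dq}\sum_{\mathbf s\in B^q}(1+\rho(\mathbf s))^{-a}\le C(h^d|B|)^{q/2},$$

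*where $C$ depends only on $a,d,q$.*

**Proof:** Suppose that $\rho(\mathbf s)\le t$, where $t\ge1$. Join $i$ and $j$ when $\|s_i-s_j\|\le t$. This graph has no isolated vertex, so it has at most $q/2$ components. We can therefore choose $q/2$ of the entries so that every other entry is within $qt$ of a chosen one. The number of such tuples is at most $C|B|^{q/2}(t/h)^{dq/2}$. Summing over $t=2^i$ bounds the left side by $C(h^d|B|)^{q/2}\sum_{i\ge0}2^{i(dq/2-a)}$. $\square$

For a set $B$ contained in a translate of $h\mathbb Z^d$ and in a cube of side $L\ge1$, define

$$X_{B,L}(u)\equiv L^{-d/2}h^d\sum_{s\in B}\big(\mathbf 1\{Z(s)\le u\}-u\big).$$

Since $h^d|B|\le(2L)^d$,

$$u\mapsto X_{B,L}(u)+2^dL^{d/2}u\quad\text{is nondecreasing.}\tag{4.3}$$

**Lemma 4.2** *Let $q\ge4$ be even. Assume (A.1) and (A.2) with $p\ge q-1$, $\tau>dq/2$ and $\theta\le\tau/d$. There are $C,\kappa>0$, not depending on $B,L,h$, with the following property. If $L^{-d}\le\delta\le1$, and $\mathcal P$ is a finite partition of $(0,1]$ into intervals $(a,b]$ of length at most $\delta$, then*

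$$\sum_{I\in\mathcal P}EX_{B,L}(I)^q\le C\delta^\kappa.$$

*In particular, $EX_{B,L}(u)^q\le C$ for all $u$, and $E[X_{B,L}]_j^q\le C2^{-\kappa j}$ whenever $2^j\le L^d$.*

**Proof:** Put $Y_I(s)=\mathbf 1\{Z(s)\in I\}-|I|$. Then $|Y_I(s)|\le1$, $\sum_I|Y_I(s)|\le2$ and $E|Y_I(s)|\le2|I|$. The sum to be bounded equals

$$L^{-dq/2}h^{dq}\sum_{\mathbf s\in B^q}M(\mathbf s),\qquad M(\mathbf s)\equiv\sum_IE\prod_{i=1}^qY_I(s_i).\tag{4.4}$$

Split the entries of $\mathbf s$ into two nonempty groups at distance $t$. Let $U_I$ and $V_I$ be the products of the $Y_I(s_i)$ over the two groups. With one random sign for each cell,

$$\sum_I\mathrm{Cov}(U_I,V_I)=E_\varepsilon\,\mathrm{Cov}\Big(\sum_I\varepsilon_IU_I,\ \sum_I\varepsilon_IV_I\Big).$$

Both signed sums are bounded by 2. So (F1) and (4.1) give

$$|M(\mathbf s)|\le C(1+t)^{-\tau}+\sum_I|EU_I|\,|EV_I|.\tag{4.5}$$

The last sum is at most $4\sum_I|I|^2\le4\delta$, and it vanishes if one group is a single entry. Splitting off the most isolated point therefore gives $|M(\mathbf s)|\le C(1+\rho(\mathbf s))^{-\tau}$.

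If $\mathbf s$ has diameter greater than $L^{1/4}$, a gap in one coordinate provides a split with $t\ge L^{1/4}/q$. Then (4.5) also gives $|M(\mathbf s)|\le C(L^{-\tau/4}+\delta)\le C\delta^{1/4}$. Fix $a\in(dq/2,\tau)$ and put $\kappa=(1-a/\tau)/4$. A weighted geometric mean of the two bounds is

$$|M(\mathbf s)|\le C\delta^\kappa(1+\rho(\mathbf s))^{-a}.$$

By Lemma 4.1, these tuples contribute at most $C\delta^\kappa$ to (4.4).

There are at most $|B|(3L^{1/4}/h)^{d(q-1)}$ other tuples, and $|M|\le2$. They contribute at most $CL^{d(3-q)/4}\le CL^{-d/4}\le C\delta^\kappa$. $\square$

**Lemma 4.3** *Assume (A.1), (C) and (A.2) with $\tau>d$. Let $B$ consist of all points of a translate of $h\mathbb Z^d$ in a cube of side $L=L_n\to\infty$. Then $EX_{B,L}(u)X_{B,L}(v)\to\Gamma(u,v)$, uniformly in the position of the cube.*

**Proof:** The set $B$ is a product with $n_i$ points in direction $i$, where $|hn_i-L|\le1$. Writing $s^{(i)}$ for the coordinates of $s$, the covariance equals

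$$h^d\sum_{s\in h\mathbb Z^d}\sigma(u,v;s)\prod_{i=1}^d\frac{(hn_i-|s^{(i)}|)_+}{L}.$$

The product is at most $2^d$ and tends to 1 uniformly on bounded sets. Since $|\sigma(u,v;s)|\le C(1+\|s\|)^{-\tau}$, the expression is $\Gamma_n(u,v)+o(1)$. $\square$

### 4.2 Proof of Theorem 3.1

Take $q=4$ and $X_n\equiv X_{\mathcal S_n,\lambda}$. By (2.2), $\xi_n=(|R_0|^{-1}+o(1))X_n$. Let $J=\lfloor d\log_2\lambda\rfloor$. By (4.3), $\langle X_n\rangle_J\le[X_n]_J+C\lambda^{-d/2}$. Thus (4.2) and Lemma 4.2 give, for $m\le J$,

$$Ew(X_n,2^{-m})\le C2^{-\kappa m/4}+C\lambda^{-d/2}.$$

By (F4), it remains to find the finite dimensional limits.

Fix finitely many $u_j\in[0,1]$ and $a_j\in\mathbb R$. Put $v=\sum_{j,j'}a_ja_{j'}\Gamma(u_j,u_{j'})$, and put $T(B)=\sum_ja_jX_{B,\lambda}(u_j)$ for $B\subset\mathcal S_n$. The bound on $\sigma$ gives $ET(B)^2\le C(h/\lambda)^d|B|$.

Fix a small $\eta>0$. Take the cubes of the lattice $\eta\mathbb Z^d$ contained in $R_0$, and shrink each about its center to side $\eta-\eta^2$. Call the resulting cubes $Q_1,\dots,Q_M$. Their total volume $V_\eta$ tends to $|R_0|$ as $\eta\to0$. With $T_k\equiv T(\mathcal S_n\cap\lambda Q_k)$,

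$$\limsup_nE\Big(T(\mathcal S_n)-\sum_kT_k\Big)^2\le C(|R_0|-V_\eta).$$

Any family of two or more of the $\lambda Q_k$ is split into two nonempty groups by a coordinate slab of width $\eta^2\lambda$. These groups lie in two cubes of side $\lambda$ on opposite sides of the slab. By (A.2), their mixing coefficient is at most $C(\eta^2\lambda)^{-\tau}\lambda^{d\theta}\to0$. Splitting $M-1$ times and applying (F1) to real and imaginary parts, we get

$$E\exp\Big(i\sum_kT_k\Big)-\prod_kEe^{iT_k}\to0.$$

Lemmas 4.2 and 4.3, with $L=(\eta-\eta^2)\lambda$, give $E|T_k|^3\le C|Q_k|^{3/2}$ and $ET_k^2\to v|Q_k|$. By Taylor's formula, $\limsup_n|Ee^{iT_k}-e^{-v|Q_k|/2}|\le C\eta^{d/2}|Q_k|$. Altogether,

$$\limsup_n\big|Ee^{iT(\mathcal S_n)}-e^{-vV_\eta/2}\big|\le C(|R_0|-V_\eta)^{1/2}+C\eta^{d/2},$$

with $C$ independent of $\eta$. Letting $\eta\to0$ shows that the limit of $X_n$ is centered Gaussian with covariance $|R_0|\Gamma$. This proves the theorem. $\square$

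### 4.3 Proof of Theorem 3.2

From now on the hypotheses of Theorem 3.2 are in force, and $q=6r$. Put $X_k^*\equiv X_{B_k^*,\ell}$. Given the field, these processes are independent and take finitely many values. Unconditionally, $X_k^*$ has the law of $X_{B_k,\ell}$ by stationarity, so Lemma 4.2 applies to it. This includes the boundary blocks. By (2.2),

$$\xi_n^*=\big(|R_0|^{-1/2}+o(1)\big)S_n^*,\qquad S_n^*\equiv K^{-1/2}\sum_{k\in\mathcal K_n}(X_k^*-E_*X_k^*),\tag{4.6}$$

where the scalar factor is nonrandom.

#### Lemmas for Finite Dimensional Distributions

**Lemma 4.4** *Let $\phi_n:D[0,1]\to\mathbb R$ be measurable, with $\sup_{n,k}\|\phi_n(X_k^*)\|_{3r}<\infty$. Put $\Delta_{nk}\equiv E_*\phi_n(X_k^*)-E\phi_n(X_k^*)$. Then $K^{-1}\sum_k\Delta_{nk}^2\to0$ a.s., and hence $K^{-1}\sum_k\Delta_{nk}\to0$ a.s.*

**Proof:** Fix $n$ and $k$, and let $B=(h/\ell)\mathcal T_n$. For $x\in B$, put

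$$V(x)=\phi_n(X_{\ell x+B_k^0,\,\ell})-E\phi_n(X_k^*),$$

so that $\Delta_{nk}=|B|^{-1}\sum_{x\in B}V(x)$. Each $V(x)$ is centered, bounded in $L^{3r}$, and determined by the field on $\ell(x+[0,1)^d)$.

For $\mathbf x\in B^{2r}$, split off the most isolated point. By Hölder's inequality, the product of the other $2r-1$ factors is bounded in $L^{3r/(2r-1)}$. So (F1) and (4.1), with $L=\ell$, give

$$\Big|E\prod_{i=1}^{2r}V(x_i)\Big|\le C(1+\rho(\mathbf x))^{-\tau/3}.$$

Since $\tau/3>dr$, Lemma 4.1 applies to $2r$-tuples with mesh $h/\ell$. Together with (2.2), it yields

$$E\Delta_{nk}^{2r}\le C\big((h/\ell)^d|\mathcal T_n|\big)^{-r}\le C(\ell/\lambda)^{dr}\le C\lambda^{-dr(1-\beta)}.$$

By Jensen's inequality, $E(K^{-1}\sum_k\Delta_{nk}^2)^r$ obeys the same bound, which is summable in $n$ by (A.5). Hence $\sum_n(K^{-1}\sum_k\Delta_{nk}^2)^r<\infty$ a.s. $\square$

**Lemma 4.5** *Fix $u_1,\dots,u_m\in[0,1]$. Almost surely, the conditional law of $(S_n^*(u_i))_{i\le m}$ converges to $N(0,\Sigma)$, where $\Sigma=(\Gamma(u_i,u_j))_{i,j}$.*

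**Proof:** Let $Y_k=(X_k^*(u_1),\dots,X_k^*(u_m))'$. These vectors are centered and, by Lemma 4.2, bounded in $L^{6r}$. Lemma 4.4 therefore applies to the entries of $Y_k$ and of $Y_kY_k'$. Almost surely, it gives $K^{-1}\sum_k\|E_*Y_k\|^2\to0$ and

$$K^{-1}\sum_k\mathrm{Cov}_*(Y_k)=K^{-1}\sum_kEY_kY_k'+o(1)\to\Sigma.$$

In the last step, the summands are bounded and Lemma 4.3 covers all but $o(K)$ of them.

Lemma 4.4 also applies to $\|Y_k\|^2\mathbf 1\{\|Y_k\|>\epsilon K^{1/2}\}$, whose expectation is at most $C/(\epsilon^2K)$. Thus the conditional Lindeberg condition holds a.s. for all rational $\epsilon>0$, and so for all $\epsilon>0$. Apply (F3) to $K^{-1/2}Y_k$. $\square$

#### Lemmas for Tightness

The next lemma involves no mixing.

**Lemma 4.6** *Let $f_1,\dots,f_K$ be independent, finitely valued random elements of $D[0,1]$. Suppose that, for a constant $b\ge0$, every $g_k(u)\equiv f_k(u)+bu$ is nondecreasing. Put*

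$$S=K^{-1/2}\sum_k(f_k-Ef_k),\qquad v_j=\Big(K^{-1}\sum_kE[f_k]_j^2\Big)^{1/2}.$$

*Then, with $C$ depending only on $q$,*

$$E[S]_j\le Cv_j,\qquad E\langle S\rangle_j\le C\big(v_j+b\,2^{-j(1-1/q)}\big).$$

**Proof:** First hold the $f_k$ fixed. Khintchine's inequality, followed by Minkowski's inequality with exponent $q/2$, gives

$$E_\varepsilon\Big[\sum_k\varepsilon_kf_k\Big]_j^q\le C\sum_{I\in\mathcal D_j}\Big(\sum_kf_k(I)^2\Big)^{q/2}\le C\Big(\sum_k[f_k]_j^2\Big)^{q/2}.\tag{4.7}$$

Take $q$-th roots and average over the $f_k$. Symmetrization and Jensen's inequality give the first claim.

For the second claim, hold the $g_k$ fixed and let $I=(x,y]\in\mathcal D_j$. By monotonicity, there are random variables $V_k$ with values in $I$, independent of the signs, such that

$$g_k(u)-g_k(x)=g_k(I)\,P(V_k\le u),\qquad x\le u\le y.$$

(If $g_k(I)=0$, take $V_k=y$.) Given the $V_k$, order the indices so that the $V_k$ are nondecreasing. Then each sum $\sum_k\varepsilon_kg_k(I)\mathbf 1\{V_k\le u\}$ is a partial sum of the $\varepsilon_kg_k(I)$. Jensen's inequality and (F2) give

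$$E_\varepsilon\sup_{u\in I}\Big|\sum_k\varepsilon_k\big(g_k(u)-g_k(x)\big)\Big|^q\le E_VE_\varepsilon\sup_{u\in I}\Big|\sum_k\varepsilon_kg_k(I)\mathbf 1\{V_k\le u\}\Big|^q\le C\Big(\sum_kg_k(I)^2\Big)^{q/2}.$$

Summing over $I$ as in (4.7), we obtain

$$E_\varepsilon\Big\langle\sum_k\varepsilon_kg_k\Big\rangle_j^q\le C\Big(\sum_k[g_k]_j^2\Big)^{q/2}.$$

Now $S=K^{-1/2}\sum_k(g_k-Eg_k)$ and $[g_k]_j\le[f_k]_j+b\,2^{-j(1-1/q)}$. Symmetrization and Jensen's inequality finish the proof as before. $\square$

**Lemma 4.7** *Almost surely, $\lim_m\limsup_nE_*w(S_n^*,2^{-m})=0$.*

**Proof:** Let $J=\lfloor d\log_2\ell\rfloor$ and $\gamma=\kappa/(2q)$, with $\kappa$ from Lemma 4.2. Define

$$\phi_n(f)\equiv\sum_{j=0}^J2^{2\gamma j}[f]_j^2,\qquad A_n\equiv K^{-1}\sum_kE_*\phi_n(X_k^*).$$

Since $3r=q/2$, Minkowski's inequality and Lemma 4.2 give

$$\|\phi_n(X_k^*)\|_{3r}\le\sum_{j=0}^J2^{2\gamma j}\big(E[X_k^*]_j^q\big)^{2/q}\le C\sum_{j\ge0}2^{-2\gamma j}\le C.$$

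By Lemma 4.4, $\limsup_nA_n\le C$ a.s.

Now condition on the field. By (4.3), Lemma 4.6 applies to $f_k=X_k^*$ with $b=2^d\ell^{d/2}$. The definition of $A_n$ gives $v_j\le2^{-\gamma j}A_n^{1/2}$ for $j\le J$. Also, $b\,2^{-J(1-1/q)}\le C\ell^{-d/4}$. Hence (4.2) yields, for $m\le J$,

$$E_*w(S_n^*,2^{-m})\le C2^{-\gamma m}A_n^{1/2}+C\ell^{-d/4}.$$

Since $\ell$ and $J$ tend to infinity, the lemma follows. $\square$

#### Proof of Theorem 3.2

Choose an event of probability one on which the conclusion of Lemma 4.7 holds, and that of Lemma 4.5 holds for every finite set of dyadic rationals. On this event, (F4) shows that the conditional law of $S_n^*$ converges to the law of a process with continuous paths. That process is centered Gaussian with covariance $\Gamma$ at the dyadic rationals. The same is then true on all of $[0,1]$, by continuity of the paths and of $\Gamma$. By (4.6), the conditional law of $\xi_n^*$ converges to the law of $\mathcal W$. $\square$

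## References

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Bühlmann, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Annals of Statistics*, **22**, 995–1012.

Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Lecture Notes in Statistics **85**. Springer, New York.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Annals of Probability*, **18**, 851–869.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Annals of Statistics*, **17**, 1217–1241.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Liu, R. and Singh, K. (1992). Moving blocks jackknife and bootstrap capture weak convergence. In *Exploring the Limits of Bootstrap* (eds. R. LePage and L. Billard), 225–248. Wiley, New York.

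Marcus, M. B. and Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Annals of Probability*, **12**, 335–360.

Naik-Nimbalkar, U. V. and Rajarshi, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Annals of Statistics*, **22**, 980–994.

Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Annals of Probability*, **26**, 877–901.

Radulović, D. (1996). The bootstrap for empirical processes based on stationary observations. *Stochastic Processes and Their Applications*, **65**, 259–279.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, Berlin.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Zhu, J. and Lahiri, S. N. (2002). Weak convergence of blockwise bootstrapped empirical processes for stationary random fields with statistical applications. Technical Report No. 1070, Department of Statistics, University of Wisconsin–Madison.

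Zhu, J. and Lahiri, S. N. (2007). Bootstrapping the empirical distribution function of a spatial process. *Statistical Inference for Stochastic Processes*, **10**, 107–145.
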